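\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{gameruleset}{Ruleset}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\TW}{\textsc{Transverse Wave}}
\newcommand{\AT}{\textsc{Avoid True}}
\newcommand{\PC}{\textsc{Partitioned CNF}}
\newcommand{\anc}{\operatorname{anc}}
\newcommand{\eps}{\varepsilon}
\newcommand{\PNP}{\mathrm{P}^{\mathrm{NP}[1]}}

\begin{document}

\begin{center}
{\bf SPARSE TRANSVERSE WAVE: PSPACE-COMPLETE WITH TWO PURPLE CELLS PER COLUMN AND AT MOST THREE PER ROW}
\vskip 15pt
Claude. Autonomous unpublished manuscript
\end{center}
\vskip 20pt

\centerline{\bf Abstract}
\noindent
\TW{} is an impartial game on a grid of green and purple cells. Burke, Ferland, and Teng showed that it is PSPACE-complete, solved the boards with at most one purple cell per column, and asked what happens with two. We prove that the game is already PSPACE-complete when every column has exactly two purple cells and every row has at most three. We also classify the problem of deciding the winner for all fixed bounds $r$ and $c$ on the number of purple cells per row and per column. It is in P when $r=1$, $c=1$, or $r=c=2$. It is complete for polynomial time with one NP query when $r=2$ and $c\ge3$. In all other cases it is PSPACE-complete. In particular, Schaefer's logic game \AT{} is PSPACE-complete on positive formulas in which every clause has at most three variables and every variable occurs twice.

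\section{The Game Dynamics of Sparse \TW}

A hardness theorem tells us that a game has difficult positions, but it need not tell us what they look like. For a game that starts from a colored board, we can ask how little color it takes to create the difficulty. This paper answers that question for the following game of Burke, Ferland, and Teng \cite{BFT}, when color is counted by rows and by columns.

\begin{gameruleset}[\TW]
The board is a nonempty rectangular grid of green and purple cells. A column is \emph{feasible} if it has a green cell. A move selects a feasible column. Each row that is purple in this column becomes entirely purple, and then so does the column. Two players move alternately, and a player who cannot move loses.
\end{gameruleset}

\subsection{Sparse Boards and Computational Complexity}

Read the columns as Boolean variables, and the purple cells of each row as a clause. Then \TW{} becomes \AT, in which players set the variables of a positive CNF formula to true, one at a time, and may not satisfy the formula. Schaefer \cite{Schaefer} proved that \AT{} is PSPACE-complete, and the hardness of \TW{} in \cite{BFT} comes from this isomorphism (see also \cite{BFTquantum}). Hashimoto \cite{Hashimoto} recently used \AT{} to settle the complexity of two-level poset games. These hardness statements put no bound on the number of purple cells in a row or column, and we know of no earlier one that does.

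On the tractable side, \cite[Theorem 1]{BFT} describes the game values when each column has at most one purple cell. Its authors ask whether two purple cells per column also admit a clean description, and at what number intractability begins. Our main theorem shows that it begins at two.

Let $\mathrm{TW}(r,c)$ be the problem of deciding whether the first player wins on a board with at most $r$ purple cells in each row and at most $c$ in each column. Let $\PNP$ be the class of languages decidable in polynomial time with one query to an NP oracle. Completeness always refers to polynomial-time many-one reductions.

\begin{theorem}[Trichotomy for Sparse \TW]\label{thm:main}
Fix integers $r,c\ge1$.
\begin{enumerate}
\item[(i)] If $r=1$, or $c=1$, or $r=c=2$, then $\mathrm{TW}(r,c)$ is in $\mathrm P$.
\item[(ii)] If $r=2$ and $c\ge3$, then $\mathrm{TW}(r,c)$ is $\PNP$-complete.
\item[(iii)] If $r\ge3$ and $c\ge2$, then $\mathrm{TW}(r,c)$ is $\mathrm{PSPACE}$-complete. This holds even when every column has exactly two purple cells.
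\end{enumerate}
\end{theorem}

The case $c=1$ is due to \cite{BFT}, and our main contribution is part (iii). Both of its bounds are sharp: the column bound cannot be lowered unless $\mathrm P=\mathrm{PSPACE}$, and the row bound cannot be lowered unless $\PNP=\mathrm{PSPACE}$. We prove (i) and (ii) in Section~\ref{sec:race}, and (iii) in Sections~\ref{sec:graph}--\ref{sec:hard}.

\subsection{A Parity Interpretation of \TW}

Let $J$ be the set of columns. Let $P_i\subseteq J$ be the set of columns in which row $i$ is purple \emph{on the starting board}. We call $|P_i|$ the \emph{size} of the row, and call the row \emph{odd} or \emph{even} accordingly. A column $j$ \emph{meets} row $i$ if $j\in P_i$. Selecting a column \emph{kills} the rows it meets, and a row is \emph{live} until it is killed.

The winner depends only on the parity of the rows that survive. This is a familiar feature of avoidance games; compare \cite{BES} and the proof of \cite[Theorem 1]{BFT}.

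\begin{proposition}[Surviving Rows]\label{prop:parity}
\leavevmode
\begin{enumerate}
\item[(a)] A column is feasible exactly when it has not been selected and selecting it would leave a live row.
\item[(b)] At the end of play there is a live row, and every live row $i$ has $P_i$ equal to the set of unselected columns. Thus the play has lasted $|J|-|P_i|$ moves.
\item[(c)] If $P_i\subseteq P_{i'}$ with $i\ne i'$, then deleting row $i'$ does not change the game.
\end{enumerate}
\end{proposition}

\begin{proof}
By induction on the number of moves, cell $(i,j)$ is green exactly when row $i$ is live, column $j$ is unselected, and $j\notin P_i$. This gives (a), and shows that some row is always live. The columns meeting a live row are unselected, and any other unselected column is feasible. This gives (b). Finally, row $i$ is live whenever row $i'$ is, so (c) follows from (a).
\end{proof}

Say that row $i$ \emph{favors} the first player if $|J|-|P_i|$ is odd, and the second player otherwise. Play continues as long as rows of both parities are live. Once all live rows favor the same player, that player wins.

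\subsection{Boards That Reduce to a Race}\label{sec:race}

\begin{proposition}[The Race]\label{prop:race}
Suppose that every row has positive size and that no column meets rows of both parities. Let $\tau_1$ be the least number of columns that together meet all rows favoring the second player. Define $\tau_2$ likewise for the rows favoring the first player. Then the first player wins if and only if $\tau_1\le\tau_2$.
\end{proposition}

\begin{proof}
Suppose $\tau_1\le\tau_2$. The first player fixes $\tau_1$ columns as in the definition. While some live row favors her opponent, she selects one of these columns that meets such a row. She needs at most $\tau_1$ of these moves, and none kills a row that favors her. Before each of them her opponent has made fewer than $\tau_2$ moves, so a row favoring her is live and the move is feasible. Hence she wins.

If $\tau_2<\tau_1$, the second player does the same. Before each of his at most $\tau_2$ moves, the first player has made at most $\tau_2<\tau_1$ moves.
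\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i) and (ii)]
If some row has size zero, every play lasts $|J|$ moves. Assume otherwise, and use Proposition~\ref{prop:parity}(c) to delete rows until none contains another. If $c=1$, Proposition~\ref{prop:race} applies, and $\tau_1,\tau_2$ simply count rows.

Let $r\le2$. A row of size one now shares its column with no other row, so Proposition~\ref{prop:race} applies again. Let $k$ be the number of rows of size one. The rows of size two are the edges of a graph on $J$ of maximum degree at most $c$. If $\tau$ is its vertex cover number, the first player wins exactly when
\[
|J| \text{ is even and } \tau\le k, \qquad\text{or}\qquad |J| \text{ is odd and } \tau\ge k .
\]
If $r=1$ or $c\le2$, the components of the graph are paths and cycles, so $\tau$ is easy to compute. This proves (i). For any $c$, one NP query decides the condition.

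Conversely, every graph of maximum degree at most three and every $k\ge1$ arise from an instance of $\mathrm{TW}(2,3)$. An optional all-green column gives $|J|$ either parity. Vertex cover is NP-complete on these graphs \cite{GJS}, so $\mathrm{TW}(2,3)$ is both NP-hard and coNP-hard. Now take a polynomial-time machine with one NP query, and run it with both possible answers. Its output is constant, or is the answer to the query, or is the negation of that answer. In each case we can produce an equivalent instance of $\mathrm{TW}(2,3)$.
\end{proof}

\section{The Graph Structures Underlying Sparse Boards}\label{sec:graph}

With two purple cells per column, we may view rows as vertices and columns as edges. Players then select edges while avoiding an edge cover. This resembles \textsc{Arc Kayles}, which Bonnet \cite{Bonnet} recently proved PSPACE-complete. Here, however, an edge can still be selected after its ends have died, and our reduction does not use his. Our tools are standard ones from matching theory \cite{LP}: K\H{o}nig's theorem, and the vertices covered by every maximum matching.

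\subsection{Linked Graphs and Their Boards}

To go beyond a race, we need columns that meet rows of both parities. We represent odd rows by vertices, and even rows by connections of a second kind.

\begin{definition}[Linked Graph]
A \emph{linked graph} is a simple graph $(V,E)$ together with a set of \emph{links}. A link either joins two distinct vertices, its \emph{ends}, or is \emph{spare} and has no ends. Each vertex is incident with at most three edges and links in total. Some vertices incident with no edge and no link may be designated \emph{spare}.

Its \emph{board} has a row for each vertex and each link, and the following columns:
\begin{itemize}
\item for each edge, a column meeting its two ends;
\item for each link and each of its ends, a column meeting the link and that end;
\item \emph{private} columns, each meeting one row, which bring every link to size two, every spare vertex to size one, and every other vertex to size three.
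\end{itemize}
\end{definition}

This board is an instance of $\mathrm{TW}(3,2)$. We will arrange that $|J|$ is even. Then vertices favor the first player, Left (she), and links favor the second player, Right (he). So Left tries to kill all links, and Right tries to kill all vertices.

Words such as \emph{adjacent}, \emph{isolated}, \emph{component}, and \emph{matching} refer to $E$ only, never to links. We identify a set $A\subseteq V$ with the subgraph it induces. Let $\nu(A)$ be its matching number, and let $\lambda(A)$ be the number of links \emph{inside} $A$, that is, with two ends in $A$. Put
\[
b(A)=|A|-\nu(A),\qquad \varphi(A)=b(A)-\lambda(A).
\]
Informally, $b(A)$ is the number of moves needed to kill $A$. We use three facts throughout.
\begin{itemize}
\item The function $b$ is additive over components.
\item Deleting one vertex, or two adjacent vertices, lowers $b$ by $0$ or $1$.
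\item If $A$ is bipartite, then $b(A)$ is the size of a maximum independent set of $A$ (K\H{o}nig's theorem).
\end{itemize}
A vertex $v\in A$ is \emph{essential} in $A$ if $b(A\setminus\{v\})=b(A)$. Equivalently, every maximum matching of $A$ covers $v$. An isolated vertex is never essential.

\subsection{The Cost of Losing a Move}

During play, $U$ denotes the set of live vertices and $a$ the number of live links, spare ones included. A move kills at most one link. A link that is not spare can only be killed by a column meeting one of its ends, so
\begin{equation}\label{eq:links}
a\ge\lambda(U).
\end{equation}

\begin{proposition}[Right Keeps a Lead]\label{prop:lead}
If $a\ge b(U)$ on Right's turn, then Right can force a win.
\end{proposition}

\begin{proof}
If $U=\emptyset$, all live rows favor Right. Otherwise $b(U)\ge1$, and we find a move after which $a\ge b(U)+1$. Such a move leaves a live link, so it is feasible.

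If $U$ contains an edge, Right selects an edge of a maximum matching of $U$. This lowers $b(U)$ and kills no link. Suppose instead that $U$ is independent. If some column meets a live vertex and no live link, he selects it, with the same effect. In the remaining case, every live vertex has three columns that meet live links. Hence $2a\ge3|U|=3b(U)$, and so $a\ge b(U)+1$ already. He selects any column meeting a live vertex, which lowers both $a$ and $b(U)$ by one.

Left's reply lowers $a$ by at most one and does not raise $b(U)$. So Right maintains $a\ge b(U)$, and a link is live whenever a vertex is. By Proposition~\ref{prop:parity}(b), the final live rows are links.
\end{proof}

Our boards will start with $a=b(V)$. Left must then kill a link on every turn without lowering $b(U)$. By \eqref{eq:links}, she loses if Right ever has the turn with $\varphi(U)\le0$.

\section{Connection to a Partitioned Formula Game}\label{sec:construction}

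We reduce from another game of Schaefer \cite{Schaefer}, in which each player owns half of the variables and may set them in any order. Rahman and Watson \cite{RW} later proved it hard for clauses of size five, but we need no bound on clause size.

\begin{gameruleset}[\PC]
An instance is a CNF formula $F$ over disjoint sets of variables $Y$ and $X$ with $|Y|=|X|$. Satisfier and Falsifier alternate, Satisfier first. Satisfier picks an unassigned variable of $Y$ and gives it a value in $\{0,1\}$, and Falsifier does the same in $X$. When all variables are assigned, Satisfier wins if and only if $F$ is true.
\end{gameruleset}

\begin{theorem}[Schaefer \cite{Schaefer}; see also \cite{RW}]\label{thm:schaefer}
Deciding the winner of \PC{} is $\mathrm{PSPACE}$-complete.
\end{theorem}

Right will play Satisfier and Left will play Falsifier. Right lowers $\varphi$ by a large amount when he commits to a value of one of his variables. To keep $\varphi$ positive, Left must then kill essential vertices, which commits her to a value of one of hers.

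\subsection{The Formula and the Parameters}

Let $F=C_1\wedge\dots\wedge C_k$ and $n=|X|=|Y|$, where $n,k\ge1$. Introduce new variables $S=\{s_1,\dots,s_k\}$, and express Falsifier's goal by
\[
\Gamma=(s_1\vee\dots\vee s_k)\wedge\bigwedge_{j=1}^k\ \bigwedge_{\ell\in C_j}(\neg s_j\vee\neg\ell).
\]
An assignment of $X\cup Y$ makes $F$ false exactly when it extends to an assignment satisfying $\Gamma$. Each clause of $\Gamma$ has at most one literal over $Y$, at least one over $X\cup S$, and no repeated variable.

Let $D$ be the total number of literal occurrences in $\Gamma$, and let $d_w$ be the number of occurrences of the variable $w$. Set
\[
M=2D+1,\qquad \delta=(k+1)M,\qquad K=M+n\delta,\qquad L=K+\delta .
\]
Put $m_w=K$ for $w\in X$ and $m_w=M$ for $w\in S$.

Each variable gets a gadget, which is a component of $(V,E)$; see Figure~\ref{fig:gadgets}. Some gadget vertices are called \emph{anchors}. For a set $A$ of vertices, let $\anc(A)$ be its number of anchors, and put
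\[
\kappa(A)=b(A)-\anc(A).
\]

\begin{figure}[ht]
\begin{center}
\begin{tikzpicture}[scale=.8,w/.style={circle,draw,inner sep=1.8pt},
 f/.style={circle,draw,fill=black,inner sep=1.8pt}]
\foreach \i in {0,2,4} {\node[f] (r\i) at (60*\i:1) {};}
\foreach \i in {1,3,5} {\node[w] (r\i) at (60*\i:1) {};}
\draw (r0)--(r1)--(r2)--(r3)--(r4)--(r5)--(r0);
\foreach \i in {1,...,5} {\draw[dashed] (r\i)--(60*\i:1.7);}
\node[w] (p) at (2,0) {};
\node[f] (q) at (3,0) {};
\draw (r0)--(p)--(q);
\draw[dashed] (3,1)--(q)--(3,-1);
\node at (.35,0) {\small base};
\node at (2,.35) {\small stem};
\node at (3.6,0) {\small leaf};
\node[w,label=left:$u$] (u) at (5.5,0) {};
\node[w,label=right:$v$] (v) at (11.5,0) {};
\foreach \i in {1,...,4} {
 \node[w] (a\i) at (5.5+1.2*\i,1) {};
 \node[w] (b\i) at (5.5+1.2*\i,0) {};}
\foreach \i in {1,...,7} {
 \node[w] (z\i) at (5.5+.75*\i,-1) {};
 \draw[dashed] (z\i)--(5.5+.75*\i,-1.7);}
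\draw (u)--(a1)--(a2)--(a3)--(a4)--(v);
\draw (u)--(b1)--(b2)--(b3)--(b4)--(v);
\draw (u)--(z1)--(z2)--(z3)--(z4)--(z5)--(z6)--(z7)--(v);
\draw[dashed] (a3)--(9.1,1.8);
\node at (9.1,.62) {\small terminal};
\end{tikzpicture}
\end{center}
\caption{A ring gadget and a theta gadget, both shortened. Solid lines are edges and dashed lines are links. The links at a leaf or terminal belong to the chain of a clause. The other links join anchors to the hub.}
\label{fig:gadgets}
\end{figure}

\subsection{Ring Gadgets for Left's Variables}

For $w\in X\cup S$, the \emph{ring gadget} $G_w$ starts as a cycle of length $2m_w$ with color classes $R_w^0$ and $R_w^1$. For each occurrence in $\Gamma$ of a literal of $w$, let $\eps$ be the value of $w$ that makes the literal \emph{false}. Choose a vertex of $R_w^\eps$ as the \emph{base} of the occurrence, using distinct bases for distinct occurrences. Add a new \emph{stem} adjacent to the base, and a new \emph{leaf} adjacent to the stem. The $2m_w-d_w$ cycle vertices that are not bases are the anchors.

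The gadget is connected and bipartite. Let $I_w^\eps$ be its color class containing $R_w^\eps$. Both classes have size $m_w+d_w$. A leaf lies in $I_w^\eps$ exactly when $w=\eps$ makes its literal false. Since $G_w$ has a perfect matching,
\[
b(G_w)=m_w+d_w,\qquad \kappa(G_w)=2d_w-m_w .
\]

\begin{proposition}[Ring Commitment]\label{prop:ring}
Let $Q$ be a nonempty set of anchors and leaves of $G_w$ with $b(G_w\setminus Q)=b(G_w)$. There is a unique $\eps$ with $Q\cap I_w^\eps=\emptyset$. Every maximum independent set of $G_w\setminus Q$ contains $R_w^\eps$, and $\kappa(G_w\setminus Q)\le2d_w$.
\end{proposition}

\begin{proof}
A maximum independent set of $G_w\setminus Q$ has size $m_w+d_w$. It therefore has $m_w$ cycle vertices and one vertex of each stem--leaf pair. Its cycle vertices form a class $R_w^\eps$, so it also contains every leaf of $I_w^\eps$. As $Q$ contains no stems, $Q\cap I_w^\eps=\emptyset$. This condition determines $\eps$, because $Q$ is nonempty. Finally, $R_w^\eps$ contains at least $m_w-d_w$ anchors, which gives the bound on $\kappa$.
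\end{proof}

\subsection{Theta Gadgets for Right's Variables}

For $y\in Y$, the \emph{theta gadget} $G_y$ consists of two vertices $u,v$ joined by three internally disjoint paths. One path, the \emph{spine}, has $2L+3$ inner vertices, and these are the anchors. The other two are the \emph{ears}. Ear $\eps\in\{0,1\}$ has inner vertices $e^\eps_1,\dots,e^\eps_{2L}$, listed from $u$ to $v$. The spine and ear $\eps$ form an odd cycle $O_y^\eps$ with $4L+5$ vertices.

For each occurrence in $\Gamma$ of a literal of $y$, let $\eps$ be the value that makes the literal false. Choose a vertex $e_i^\eps$ with $i$ odd as the \emph{terminal} of the occurrence. Since $L\ge D$, we can use distinct terminals for distinct occurrences.

\begin{proposition}[Theta Commitment]\label{prop:theta}
\leavevmode
\begin{enumerate}
\item[(a)] Fix $\eps$. For $0\le j\le L$, let $A_j=G_y\setminus\{e_1^{1-\eps},\dots,e_{2j}^{1-\eps}\}$. Then $b(A_j)=3L+3-j$, and no anchor or terminal is essential in $A_j$. In particular, $\kappa(G_y)=L$ and $\kappa(O_y^\eps)=0$.
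\item[(b)] Every proper subset $A$ of $G_y$ has a subset $A'$ with $b(A')=b(A)$ in which each component is a single vertex, $O_y^0$, or $O_y^1$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Write $e_i$ for $e_i^{1-\eps}$. The set $A_j$ has $6L+5-2j$ vertices, so it suffices to show that deleting any one anchor or terminal leaves a graph with a perfect matching. If that vertex is on $O_y^\eps$, match the rest of the cycle, and match $e_{2j+1},\dots,e_{2L}$ in consecutive pairs. Otherwise it is some $e_{2i+1}$ with $i\ge j$. Then the other vertices split into three paths of even order: $e_{2j+1},\dots,e_{2i}$ (possibly empty), $e_{2i+2},\dots,e_{2L},v$, and $O_y^\eps\setminus\{v\}$.

(b) Delete essential vertices one at a time until none is left. This preserves $b$. The resulting set $A'$ has no vertex of degree one, since the neighbor of such a vertex is essential. So a component with more than one vertex is the union of at least two of the three $u$--$v$ paths. It is not all three, because $A\ne G_y$. It is not the two ears, because they form an even cycle, all of whose vertices are essential.
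\end{proof}

\subsection{The Hub, the Chains, and the Starting Board}\label{sec:board}

We now add isolated vertices, called \emph{hub vertices}, and three kinds of links.
\begin{itemize}
\item \emph{Anchor links.} Link each anchor to a new hub vertex.
\item \emph{Chain links.} For each clause of $\Gamma$, let $q_1,\dots,q_j$ be the leaves of its literals over $X\cup S$, so $j\ge1$. Let $q_0$ be the terminal of its literal over $Y$ if there is one, and a new hub vertex otherwise. Let $q_{j+1}$ be a new hub vertex. Link $q_i$ to $q_{i+1}$ for $0\le i\le j$. This is the \emph{chain} of the clause.
\item \emph{Hub links.} List all hub vertices as $h_1,h_2,\dots$, and link each to the next.
\end{itemize}
Every vertex has at most three edges and links in total. The chains are vertex-disjoint and have at most $2D$ links altogether. The hub has one more vertex than it has hub links. Hence, for any set $A$ that consists of the whole hub and some gadget vertices,
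\begin{equation}\label{eq:phi}
\varphi(A)=1+\sum_{\text{gadgets }G}\kappa(A\cap G)-\#\{\text{chain links inside }A\}.
\end{equation}

Let $\pi$ be the number of private columns in the board built so far. Add $\sigma$ spare vertices, where $\sigma\in\{\pi,\pi+1\}$. By \eqref{eq:phi},
\[
\varphi(V)\ \ge\ \sigma+1+nL-nK-kM-2D\ >\ 0 .
\]
Add $\varphi(V)$ spare links, so that $a=b(V)$ at the start. Raising $\sigma$ by one adds one spare vertex and one spare link, hence three columns. We choose the value of $\sigma$ that makes $|J|$ even, and call the resulting board $B_F$. It can be built in polynomial time.

\section{Intractability of Sparse \TW}\label{sec:hard}

\subsection{A Strategy for Right}

\begin{proposition}[From Satisfier to Right]\label{prop:right}
If Satisfier wins on $F$, then Right wins on $B_F$.
\end{proposition}

\begin{proof}
Call a move of Left \emph{clean} if it kills a link and does not lower $b(U)$. Call a move of Right \emph{clean} if it lowers $b(U)$ and kills no link. We give Right a finite plan of clean moves.

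As long as all moves are clean, $a=b(U)$ on Left's turn. If she then makes a move that is not clean, we have $a\ge b(U)$, and Right wins by Proposition~\ref{prop:lead}. So suppose that she plays cleanly throughout the plan. By \eqref{eq:links},
\begin{equation}\label{eq:positive}
\varphi(U)\ge b(U)-a=1\qquad\text{on each of Right's turns.}
\end{equation}
We will reach a contradiction.

A clean move of Left kills at most one vertex, which must be essential in $U$ and an end of a link. In particular she never kills a hub vertex, and neither will Right. The hub and its links therefore stay live. So the game does not end during the plan, and all of Right's moves below are feasible.

Right does not play in a ring gadget $G_w$ before the last stage. Until he does, its dead vertices form a set $Q$ of anchors and leaves with $b(G_w\setminus Q)=b(G_w)$. Once $Q$ is nonempty, we say that $w$ is \emph{fixed}, with the value $\eps$ given by Proposition~\ref{prop:ring}. This value does not change as $Q$ grows.

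\medskip\noindent\emph{Stage $0$.} Right kills the spare vertices, one per move.

\medskip\noindent\emph{Stage $t$, for $1\le t\le n$.} Inductively, at least $t-1$ variables of $X$ are fixed. Right treats the first $t-1$ of them, in the order they were fixed, as Falsifier's first $t-1$ moves. Let $y=\eps$ be the next move of Satisfier's winning strategy. Right selects the edges $e_{2j-1}^{1-\eps}e_{2j}^{1-\eps}$ of $G_y$ for $j=1,\dots,L$, leaving $O_y^\eps$. By Proposition~\ref{prop:theta}(a), these moves are clean, and no clean move of Left kills a vertex of any theta gadget.

Consider Right's first turn after this stage. The theta gadgets contribute $(n-t)L$ to the sum in \eqref{eq:phi}. A ring gadget contributes at most $2d_w$ if $w$ is fixed, and $2d_w-m_w$ otherwise. With \eqref{eq:positive} and $M=2D+1$, this gives
\begin{equation}\label{eq:force}
1\le\varphi(U)\le M+(n-t)L-\sum_{\substack{w\in X\cup S\\ w\text{ not fixed}}}m_w .
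\end{equation}
If fewer than $t$ variables of $X$ were fixed, the right side would be at most
\[
M+(n-t)L-(n-t+1)K=-t\delta<0 .
\]
So at least $t$ are fixed, and the induction continues. For $t=n$, inequality \eqref{eq:force} shows that every variable of $X\cup S$ is fixed, since each $m_w\ge M$.

\medskip\noindent\emph{Last stage.} All variables now have values, and $F$ is true. Hence some clause of $\Gamma$ is false. Let $q_0,\dots,q_{j+1}$ be its chain. The leaves $q_1,\dots,q_j$ lie in different ring gadgets. Each lies in the class $I_w^\eps$ of the fixed value of its variable, so it is live. If $q_0$ is a terminal, it lies on the odd cycle $O$ that Right kept in its gadget. Otherwise put $O=\emptyset$.

For each of these leaves in turn, Right selects the edge between its base and its stem. This is his first move in that gadget. The stem is live because it has no link. By Proposition~\ref{prop:ring}, the leaf and the base are still live, and the base belongs to every maximum independent set of the live part of the gadget. So the move is clean, and it isolates the leaf.

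Let $Z$ consist of the hub, $O$, and $q_1,\dots,q_j$. It is now a union of components of $U$. None of its vertices is essential, so Left kills none of them. While $U\ne Z$, Right has a clean move that spares $Z$. If $U\setminus Z$ contains an edge, he selects an edge of a maximum matching of $U\setminus Z$. Otherwise, any vertex of $U\setminus Z$ is a gadget vertex whose neighbors are all dead, and he selects one of its edges.

So Right eventually has the turn with $U=Z$. All $j+1$ links of the chosen chain are inside $Z$, each of the $j$ leaves contributes $1$ to the sum in \eqref{eq:phi}, and $\kappa(O)=0$. Therefore
\[
\varphi(Z)\le1+j-(j+1)=0,
\]
contradicting \eqref{eq:positive}.
\end{proof}

\subsection{A Strategy for Left}

Left must cope with arbitrary moves of Right, including moves inside her own gadgets. She does so by relying only on a subset of the live vertices.

\begin{proposition}[From Falsifier to Left]\label{prop:left}
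If Falsifier wins on $F$, then Left wins on $B_F$.
\end{proposition}

\begin{proof}
Left maintains a set $W\subseteq U$, initially $V$, and a partial assignment, initially empty. Whenever a vertex dies, she removes it from $W$. Define $\beta$ as the sum of the following terms:
\begin{itemize}
\item the number of hub vertices and spare vertices in $W$;
\item $\min\bigl(|W\cap I_w^0|,\,|W\cap I_w^1|\bigr)$ for each unassigned $w\in X\cup S$;
\item $b(W\cap G)$ for every other gadget $G$.
\end{itemize}
Initially $\beta=b(V)=a$. The vertices killed by a move, if any, are a single vertex or two adjacent ones. So a move lowers $\beta$ by at most one. Also, $\beta\ge1$ implies $W\ne\emptyset$.

At the start of each of her turns, Left updates her records as follows.
\begin{enumerate}
\item While some unassigned $y\in Y$ has $G_y\not\subseteq W$, she chooses $\eps$ with $O_y^{1-\eps}\not\subseteq W$. This is possible because the two odd cycles cover $G_y$. She records $y=\eps$ as Satisfier's next move, and then records the reply of Falsifier's winning strategy.
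\item When all of $X\cup Y$ has just become assigned, $F$ is false. She then assigns $S$ so that $\Gamma$ is true.
\item For each newly assigned $w\in X\cup S$, with value $\eps$, she replaces $W\cap G_w$ by $W\cap I_w^\eps$.
\item For each assigned $y\in Y$, she replaces $W\cap G_y$ by a subset as in Proposition~\ref{prop:theta}(b).
\end{enumerate}
This update does not lower $\beta$. Since $W$ only shrinks, the only odd cycle that can remain in $W\cap G_y$ after $y=\eps$ is recorded is $O_y^\eps$.

We claim that after the update,
\begin{equation}\label{eq:sparse}
W\ne\emptyset\quad\Longrightarrow\quad\lambda(W)\le\beta-1 .
\end{equation}
Let $t$ be the number of assigned variables of $Y$. Exactly $t$ variables of $X$ are assigned.

\medskip\noindent\emph{Case 1: $t<n$.} The hub links inside $W$ are no more numerous than the hub vertices in $W$. There are at most $2D$ chain links, and at most $\anc(W)$ anchor links inside $W$. For each gadget $G$, consider its term in $\beta$ minus $\anc(W\cap G)$.
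\begin{itemize}
\item For an unassigned $y\in Y$ the gadget is intact, and the difference is $L$.
\item For an assigned variable the difference is at least $0$. Indeed, each component of $W\cap G$ is a single vertex or a cycle with $\kappa=0$.
\item For an unassigned $w\in X\cup S$ it is at least $-m_w$, since at most $m_w$ anchors lie outside the class attaining the minimum.
\end{itemize}
Adding up,
\[
\beta-\lambda(W)\ \ge\ (n-t)(L-K)-kM-2D\ \ge\ \delta-kM-2D=1 .
\]

\medskip\noindent\emph{Case 2: $t=n$.} Now $\beta=b(W)$. Each component of $W$ is a single vertex or a cycle $O_y^\eps$, where $\eps$ is the value of $y$. Call a vertex of $W$ a \emph{payer} if it is isolated in $W$ or is an anchor. Since $\kappa(O_y^\eps)=0$, there are exactly $\beta$ payers. Every hub vertex and every leaf in $W$ is a payer.

We charge the links inside $W$ to distinct payers. Charge a hub link $h_ih_{i+1}$ to $h_{i+1}$, and an anchor link to its anchor. For a chain $q_0,\dots,q_{j+1}$, choose a true literal of its clause.
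\begin{itemize}
\item If the literal is over $X\cup S$, its leaf $q_i$ is not in $W$. Among the links of this chain inside $W$, charge those before $q_i$ to their later end, and those after $q_i$ to their earlier end. These ends are distinct leaves.
\item If it is a literal of $y\in Y$, where $y=\eps$, then the terminal $q_0$ is an inner vertex of ear $1-\eps$. So $q_0$ is either outside $W$ or isolated in $W$. Charge each link of this chain inside $W$ to its earlier end.
\end{itemize}
If $W$ contains a hub vertex, the one with the smallest index is not charged. If $W$ contains an anchor but no hub vertex, that anchor is not charged. In both cases $\lambda(W)\le\beta-1$. If $W$ contains neither, it has no cycle component, so $\beta=|W|$. All links inside $W$ are then chain links. They form a forest on $W$, so $\lambda(W)\le|W|-1$. This proves \eqref{eq:sparse}.

\medskip
We can now describe Left's moves. She maintains $a\le\beta$ on her turns. If $a=0$, all live rows favor her and she wins. Otherwise, after the update, $1\le a\le\beta$. So $W\ne\emptyset$ and \eqref{eq:sparse} applies. By \eqref{eq:links}, $a\ge\lambda(W)$.

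If $a>\lambda(W)$, some live link is spare or has an end outside $W$. Left selects a private column of that link, or the column that meets it and that end. This lowers $a$ by one and leaves $W$ and $\beta$ unchanged. If $a=\lambda(W)$, then $a\le\beta-1$, and she selects any column meeting a live link. This lowers $a$ by one and $\beta$ by at most one.

In both cases $\beta\ge a+1$ after the move. Thus a vertex is still live, and the move is feasible. After Right's reply we again have $a\le\beta$. So a vertex is live whenever a link is, and by Proposition~\ref{prop:parity}(b) the final live rows are vertices.
\end{proof}

\subsection{Exactly Two Purple Cells, and Related Games}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
A play has at most $|J|$ moves, so depth-first search decides the winner in polynomial space. By Propositions~\ref{prop:right} and~\ref{prop:left}, the first player wins on $B_F$ exactly when Falsifier wins on $F$. Since PSPACE is closed under complement, Theorem~\ref{thm:schaefer} shows that $\mathrm{TW}(3,2)$ is PSPACE-hard.

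It remains to give each private column a second purple cell. Duplicate the row of every spare link. For each of the $\pi$ private columns $j$ of the non-spare vertices, take a different spare vertex, with column $j'$, and add a row that is purple exactly in $j$ and $j'$. If one spare vertex is left over, duplicate its row. Every column now has exactly two purple cells, and every row has at most three. Each new row contains an old row, so by Proposition~\ref{prop:parity}(c) the game is unchanged.
\end{proof}

A position has Grundy value zero exactly when the second player wins. This answers the question of \cite{BFT} about game values in the following sense.

\begin{corollary}[Game Values]
Unless $\mathrm P=\mathrm{PSPACE}$, no polynomial-time algorithm computes the Grundy values of \TW{} boards with two purple cells per column.
\end{corollary}

The isomorphisms of \cite{BFT} turn rows into clauses of \AT, or into realizations of \textsc{Demi-Quantum Boolean Nim}. A purple cell becomes an occurrence of a variable, or an empty heap. Hence Theorem~\ref{thm:main} applies to both games, and in particular gives the following.

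\begin{corollary}[Logic and Quantum Connections]
\AT{} is $\mathrm{PSPACE}$-complete on positive CNF formulas with at most three variables per clause and two occurrences of each variable. \textsc{Demi-Quantum Boolean Nim} is $\mathrm{PSPACE}$-complete when each realization has at most three empty heaps and each heap is empty in at most two realizations.
\end{corollary}

\begin{corollary}[Mis\`ere Play]
Theorem~\ref{thm:main} also holds when the player who cannot move wins.
\end{corollary}

\begin{proof}
Row $i$ now favors the first player when $|J|-|P_i|$ is even. Proposition~\ref{prop:race} holds with the same proof, and the two parities of $|J|$ trade places in the proof of (i) and (ii). For (iii), choose $\sigma$ in Section~\ref{sec:board} so that $|J|$ is odd. Vertices again favor Left and links favor Right, which is the only way the strategies used the parity of $|J|$.
\end{proof}

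\section{Conclusions and Future Work}

Table~\ref{tab:summary} summarizes the classification. In the first two rows and the first column of the table, no board has a column that meets rows of both parities once redundant rows are removed. The game is then a race between two covering problems. As soon as the bounds permit such a column, the game is PSPACE-complete.

\begin{table}[ht]
\begin{center}
\begin{tabular}{c|c|c|c}
 & $c=1$ & $c=2$ & $c\ge3$\\ \hline
$r=1$ & P & P & P\\
$r=2$ & P & P & $\PNP$-complete\\
$r\ge3$ & P & PSPACE-complete & PSPACE-complete
\end{tabular}
\end{center}
\caption{Deciding the winner of \TW{} with at most $r$ purple cells per row and at most $c$ per column.}
\label{tab:summary}
\end{table}

Two questions remain. First, parts (i) and (ii) of Theorem~\ref{thm:main} concern only the winner. It would be interesting to extend the nimber triangle of \cite{BFT} to the Grundy values of boards with $r=2$. Second, our hard boards describe multigraphs of maximum degree three, but these need not be planar. We do not know whether the game stays PSPACE-complete on planar ones.

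\end{document}
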